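# Minimax Regret for Reinforcement Learning with a Terminal Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of time-homogeneous tabular Markov decision processes in which a reward may be paid for the state where the episode ends. With $S$ states, $A$ actions, horizon $H$, $K$ episodes and returns bounded by $1$, the regret is

$$\widetilde\Theta\Big(\sqrt{SAK\cdot\min\{\log H,\sqrt S\}}\Big)$$

once $K$ exceeds a polynomial in $S$ and $A$. The hidden logarithms do not involve $H$. The same rate holds without a terminal reward if running rewards may be negative. For long horizons it equals $S^{3/4}\sqrt{AK}$, which is polynomially larger than the rate $\sqrt{SAK}$ that Zhou, Zhang, Fazel and Du [19] obtain for nonnegative running rewards.

The main difficulty is that the optimal values are no longer monotone in the remaining time. We prove a substitute: for some $L$ that is the order of a permutation of the states, the iterates $x_t$ of value iteration satisfy $\sum_t\|x_{t+L}-x_t\|_\infty=O(S^4L)$. The bound is uniform in the horizon and in the transition probabilities. The $\sqrt S$ in the regret comes from the logarithm of Landau's function, the largest such order.

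Two further ingredients complete the result. An exploration scheme sweeps forward through the episode and needs no reserved suffix. A lower bound uses cycles of prime lengths to turn the remaining time into exponentially many distinct tasks.

## 1 Introduction

In episodic reinforcement learning (RL), an agent plays $K$ episodes of $H$ steps in a Markov decision process (MDP) with $S$ states, $A$ actions and unknown transitions. Suppose that the transitions do not depend on the step and that returns are bounded by one. Contextual bandits then give the regret lower bound $\Omega(\sqrt{SAK})$, and much work has asked whether a long horizon adds anything to it.

Zhou et al. [19] showed that, up to logarithms and a burn-in term, it does not. Their regret bound is $\widetilde O(\sqrt{SAK}+S^8A^3)$. Throughout, a tilde hides $\mathrm{poly}\log(S,A,K,1/\delta)$ and nothing involving $H$. Their proof rests on the inequality $V_h^*\ge V_{h+1}^*$, which holds because the return is a sum of nonnegative running rewards.

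Many finite-horizon tasks are scored by the state in which the system ends. Others mix gains and costs. In both cases an extra step can hurt, and the inequality fails. This leads to our question:

> ***What does the horizon cost when the final state is rewarded?***

**Our contribution.** The horizon has a real cost, and this cost saturates at an unexpected scale.

**Theorem 1** (Informal version of Theorems 3 and 4). *For time-homogeneous tabular MDPs with a running reward, a terminal reward and bounded returns, there is an algorithm with*

$$\mathrm{Regret}(K)=\widetilde O\Big(\sqrt{SAK\min\{\log H,\sqrt S\}}+S^6A^2\Big)$$

*with high probability. For $K\ge S^2A$, no algorithm improves the first term by more than logarithmic factors. The lower bound holds when the only reward is a terminal reward in $[0,1]$. It also holds with no terminal reward and a running reward of either sign.*

In particular, ***the horizon-free minimax rate is $S^{3/4}\sqrt{AK}$***. When $\log H\le S^{1/3}$, we prove the lower bound $\Omega(\sqrt{SAK\log H})$ with nothing hidden. The factor $\sqrt{\log H}$ removed in [19] therefore comes back once a terminal reward is allowed.

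The proof has three components.

- **Bounded variation up to a period.** Value iteration has polynomially bounded variation when it is observed every $L$ steps, for some $L\le e^{O(\sqrt{S\log S})}$.
- **Exploration by a forward sweep.** Each state is opened at the earliest step at which a surviving policy is likely to need it. This replaces horizon truncation.
- **Prime cycles with Legendre rewards.** On these instances, one transition row must be tested against $e^{\widetilde\Omega(\sqrt S)}$ value functions.

Section 3 explains these ideas.

### 1.1 Related Works

**Dependence on the horizon.** Jiang and Agarwal [8] asked whether bounded returns still force polynomial dependence on $H$. The dependence was reduced to logarithmic in [16, 17] and removed in [12, 18, 19]. The last three papers assume nonnegative running rewards and no terminal reward. Our sample collection routine is adapted from [18].

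**Lower bounds.** For nonnegative running rewards, Chen [4] recently proved that a factor $\sqrt{\log\log\log S}$ beyond $\sqrt{SAK}$ is necessary. That construction also lets the remaining time decide which function of a transition row matters. Its logarithmic gain arises as in bandits with grouped arms [3]. We use the same mechanism, with the mixture method familiar from uniformity testing [13], and obtain a polynomial separation. Reward-free exploration costs an extra factor $S$ in sample complexity because it must serve all rewards [9]. Our problem has a single known reward.

**Periodicity of value iteration.** Schweitzer and Federgruen [15] and Akian and Gaubert [1] proved that undiscounted value iteration is asymptotically periodic. By [1], the possible periods are exactly the orders of permutations of the states. These results concern the limit, whereas a regret bound needs control of the whole transient. Non-asymptotic results such as [11] concern rates of convergence for value iteration and its averaged variants, rather than the size of the orbit.

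| Paper | Rewards | Regret |
|---|---|---|
| [17] | nonnegative, running | $\widetilde O(\sqrt{SAK}+S^2A)\cdot\mathrm{poly}\log H$ |
| [18] | nonnegative, running | $\widetilde O(\sqrt{S^9A^3K})$ |
| [19] | nonnegative, running | $\widetilde O(\sqrt{SAK}+S^8A^3)$ |
| [4] | nonnegative, running | $\Omega(\sqrt{SAK\log\log\log S})$ for suitable $S,H$ |
| **Theorem 3** | terminal or signed | $\widetilde O\big(\sqrt{SAK\min\{\log H,\sqrt S\}}+S^6A^2\big)$ |
| **Theorem 4** | terminal or signed | $\widetilde\Omega\big(\sqrt{SAK\min\{\log H,\sqrt S\}}\big)$ |

*Table 1: Time-homogeneous tabular MDPs with bounded returns.*

**Roadmap.** Section 2 defines the model and Section 3 summarizes the techniques. Section 4 gives the algorithm, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Problem Setting

**Basic notation.** Let $[n]=\{1,\dots,n\}$, let $\mathbb I[\cdot]$ be an indicator, and let $\|\cdot\|$ be the sup norm. For a distribution $p$ and a vector $v$, write $pv$ for the mean of $v$ and $\mathbb V(p,v)$ for its variance.

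**MDPs with a terminal reward.** The MDP has states $\mathcal S$, actions $\mathcal A$, a fixed initial state $s_1$ and an unknown kernel $P=(P_{s,a})$. We take $S,A\ge2$. The running reward $r:\mathcal S\times\mathcal A\to\mathbb R$ and the terminal reward $g:\mathcal S\to\mathbb R$ are known. The return of an episode is $\sum_{h=1}^Hr(s_h,a_h)+g(s_{H+1})$.

A path, starting at any state, is *feasible* if each of its transitions has positive probability. We assume that every feasible path $(u_1,a_1,\dots,u_{t+1})$ with $0\le t\le H$ satisfies

$$\Big|\sum_{i=1}^tr(u_i,a_i)+g(u_{t+1})\Big|\le1.\tag{1}$$

For $r=0$ this says $\|g\|\le1$. For $r\ge0$ and $g=0$ it is the normalization of [19], imposed from every starting state.

**Value functions.** Define

$$(\mathcal Tx)(s)=\max_a\{r(s,a)+P_{s,a}x\},\qquad x_t=\mathcal T^tg,\qquad V_h^*=x_{H+1-h}.$$

The map $\mathcal T$ is nonexpansive in $\|\cdot\|$. By (1), the value of every policy at every state and step lies in $[-1,1]$.

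**Regret.** Let $J(\pi)$ be the expected return of $\pi$, and let $J^*=V_1^*(s_1)$. Before episode $k$ the learner chooses a policy $\pi^k$, which may be randomized and history dependent. We set $\mathrm{Regret}(K)=\sum_{k=1}^K(J^*-J(\pi^k))$, and write

$$\Gamma=\min\{\log H,\sqrt{S\log S}\},\qquad\iota=\log(SAK/\delta).$$

## 3 Technique Summary

### 3.1 Hardness

An estimated row $\widehat P_{s,a}$ must be accurate against every $V_h^*$. As explained in [19], a union bound and a coordinatewise bound together give a factor $\min\{\log H,S\}$ under the square root. The analysis there uses monotonicity in three places, and none of them survives a terminal reward.

First, a monotone sequence meets only $O(S/\alpha)$ cells of a grid of width $\alpha$. With a terminal reward the values can oscillate. Different oscillations can die out on widely separated time scales, so the limiting period says little about how many cells are met.

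Second, monotonicity bounds the total deviation of the value along a trajectory, and this controls the accumulated rounding error. The number of states alone gives no such bound. A bounded martingale with four values at each time can cross every level infinitely often in expectation [6].

Third, monotonicity lets the learner finish early and keep the last steps for exploration. With a terminal reward, the last step may be the only one that matters.

### 3.2 Solutions

**Bounded variation up to a period.** Let $\lambda(S)$ be the largest order of a permutation of $S$ letters. Landau [10] proved that $\log\lambda(S)\sim\sqrt{S\log S}$.

**Theorem 2.** *Under (1), there is a permutation of $\mathcal S$ whose order $L$ satisfies*

$$\sum_{t=0}^{H-L}\|x_{t+L}-x_t\|\le2^{21}S^4L.$$

To see why, suppose that some policy spends much of a long time window at $s$. Its average flow is then almost a circulation. A concave potential shows that $s$ lies on a cycle along which the values are passed almost unchanged. Two such cycles that meet inherit each other's period. A disjoint family of cycles therefore supplies a common period, and disjointness bounds that period by $\lambda(S)$.

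**A surrogate value sequence.** We replace $V_h^*$ by a piecewise periodic sequence that nearly satisfies the Bellman equation. The residual then has small total variance, and no deviation bound is needed.

**Lemma 1.** *There are vectors $W_1,\dots,W_{H+1}\in[-1,1]^{\mathcal S}$, depending only on the MDP and taking at most $e^{O(\Gamma+\log S)}$ distinct values, with the following property. If*

$$\sigma_h^2(s,a)=\mathbb V(P_{s,a},V^*_{h+1})+S\,\mathbb V(P_{s,a},V^*_{h+1}-W_{h+1}),$$

*then $\mathbb E_\pi\sum_{h=1}^H\sigma_h^2(s_h,a_h)\le20$ for every deterministic Markov policy $\pi$.*

The proof also shows that $O(\lambda(S)S^4/\alpha)$ balls of radius $\alpha\le1$ cover $\{x_0,\dots,x_H\}$. The factor $\lambda(S)$ is necessary for long horizons. For an example, let $P$ be a permutation of maximal order and let $g$ be the indicator of one state on each cycle.

**Exploration by a forward sweep.** To remove $\log H$ from counting arguments, one collects initial samples of each pair in proportion to its largest possible visit count [18]. A state reached late allows only a few samples, and it may have to be explored again whenever it is reached earlier. We prevent this by exploring states in the order in which they are needed. Each state is opened once per phase, and we show that earlier arrivals are rare.

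**Hard instances.** An arm drops the agent onto deterministic cycles of distinct prime lengths. By waiting before the pull, the agent chooses the rotation of every cycle independently. A special arm is correlated with one hidden rotation of the terminal reward. About $\sqrt{S/\log S}$ such cycles fit into $S$ states, and the cost of testing an arm grows by that factor.

## 4 Algorithm Description

Algorithm 1 is a phased policy elimination method, a template also used in [14]. It keeps a set $\Pi$ of deterministic Markov policies. The parameters $\beta,B,\epsilon,\eta$ are listed in Appendix C.

**Opening times.** Each state has an opening time $\theta(s)\in[H]\cup\{\infty\}$, and is *open* if $\theta(s)<\infty$. For a trajectory, let $\tau$ be the first $h\in[H]$ with $h<\theta(s_h)$. Put $\tau=H+1$ if there is none.

**Empirical model.** For open $s$, the algorithm keeps a list $\mathcal D(s,a)$ of observed successors of $(s,a)$. Let $N(s,a)$ be the largest power of two not exceeding $\max\{1,|\mathcal D(s,a)|\}$. Let $\widehat P_{s,a}$ be the empirical law of the first $N(s,a)$ entries. Rows with no data are arbitrary. Hats on $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to $\widehat P$. The *uncertainty* of a trajectory is

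$$F=\min\Big\{1,\ \sum_{h<\tau}\frac{\beta}{N(s_h,a_h)}\Big\}.$$

**The subroutines.** $\mathtt{Cover}(m)$ plays the most uncertain policy in $\Pi$ for $m$ episodes. $\mathtt{Probe}(s,t)$ spends $t$ steps collecting samples, starting from $s$. A probe is *flagged* if it sees a transition that has rarely been seen before. Both routines are specified in Appendix B.

**Algorithm 1** ($\mathtt{Sweep\ and\ Eliminate}$). Start with all deterministic Markov policies in $\Pi$. For $i=0,1,\dots$, run the following *phase* with $n=(S+1)2^i$. Halt after $K$ episodes.

1. Set $\theta\equiv\infty$, empty all lists, and set $h_0=1$.
2. For *stage* $j=1,2,\dots$:
   - (a) Run $\mathtt{Cover}(n/(S+1))$.
   - (b) Let $h_j$ be the least $h\in\{h_{j-1},\dots,H\}$ such that some $\pi_j\in\Pi$ has $\widehat{\mathbb P}_{\pi_j}[h_{j-1}\le\tau\le h]\ge\epsilon$. If there is none, set $h_j=H+1$ and go to line 3.
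   - (c) Play $\pi_j$ repeatedly. Whenever $h_{j-1}\le\tau\le h_j$, abandon $\pi_j$ at step $\tau$, run $\mathtt{Probe}(s_\tau,H-h_j+1)$, and finish the episode arbitrarily. Stop once, for some $s$, this stage's probes from $s$ include $B$ consecutive unflagged ones.
   - (d) Set $\theta(s)=h_j$. For each $a$, fill $\mathcal D(s,a)$ with the successors of $(s,a)$ seen in this stage's probes from $s$, in order.
3. Run $\mathtt{Cover}(n)$.
4. Let $\widehat J(\pi)$ be the $\widehat{\mathbb E}_\pi$-mean of the return clipped to $[-1,1]$. Keep the policies with $\widehat J(\pi)\ge\max_{\pi'\in\Pi}\widehat J(\pi')-2\eta$.

## 5 Discussion

The agreement between tabular RL and contextual bandits depends on how rewards are paid. A terminal reward raises the long-horizon regret by a factor $S^{1/4}$, up to logarithms. Theorem 2 explains why the loss stops there: uniformly over all transition probabilities, value iteration is only polynomially more complex than a permutation.

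Our algorithm searches over policies and is not computationally efficient. We do not know a polynomial-time algorithm with the same regret. The burn-in term is unlikely to be optimal, and the upper and lower bounds differ by logarithmic factors. The best power of $S$ in Theorem 2 is also open.

# Appendix

The formal version of Theorem 1 consists of the following two statements.

**Theorem 3** (Upper bound). *For every MDP satisfying (1), every $K\ge1$ and every $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Regret}(K)=O\Big(\sqrt{SAK(\Gamma+\iota)\iota}+S^6A^2\iota^3\Big).$$

**Theorem 4** (Lower bound). *There are universal constants $c,\Gamma_0>0$ such that the following holds when $\Gamma\ge\Gamma_0$, $A\ge8$ and $K\ge S^2A$. For every algorithm, some MDP satisfying (1) has*

$$\mathbb E\,\mathrm{Regret}(K)\ge c\sqrt{SAK\,\Gamma/\log\Gamma}.$$

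*If also $\log H\le S^{1/3}$, the right side can be replaced by $c\sqrt{SAK\log H}$. The MDP can be chosen with $r=0$ and $0\le g\le1$. It can instead be chosen with $g=0$.*

**Organization.** Appendix A collects general tools. Appendices B and C give the subroutines and parameters. Appendix D proves Theorem 3, using the results on value iteration in Appendix E and on probes in Appendix F. Appendix G proves Theorem 4.

## A Technical Lemmas

Let $\mathcal F_h=\sigma(s_1,\dots,s_h)$ and $\mathsf H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$. Cauchy–Schwarz then gives, for every vector $z$,

$$|(p'-p)z|\le2\mathsf H(p,p')\sqrt{pz^2}+\mathsf H^2(p,p')\|z\|.\tag{2}$$

The next lemma is a stopped form of the Hellinger change of measure used, for example, in [5].

**Lemma 2.** *Fix a deterministic Markov policy, and let $\mathbb E,\mathbb E'$ refer to kernels $P,P'$. If $\rho\le H+1$ is a stopping time and $Y\in[0,1]$ is $\mathcal F_\rho$-measurable, then*

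$$\mathbb E'Y\le2\mathbb EY+12\,\mathbb E\sum_{h<\rho}\mathsf H^2(P_{s_h,a_h},P'_{s_h,a_h}).$$

*Proof.* Let $M_h$ be the mean of $Y$ when $(s_1,\dots,s_h)$ is continued under $P'$. Given $\mathcal F_h$ with $h<\rho$, write $M_{h+1}=M_h+z(s_{h+1})$, and let $p,p'$ be the current rows. Then $p'z=0$ and $\|z\|\le1$. Put $\phi(y)=y+y^2$ and $\mathsf H=\mathsf H(p,p')$. By (2),

$$\mathbb E[\phi(M_{h+1})-\phi(M_h)\mid\mathcal F_h]=(1+2M_h)pz+pz^2\ge pz^2-6\mathsf H\sqrt{pz^2}-3\mathsf H^2\ge-12\mathsf H^2.$$

Sum over $h<\rho$, and use $\phi(M_1)\ge\mathbb E'Y$ and $\phi(M_\rho)\le2Y$. ∎

**Lemma 3.** *If $(X_h)$ is adapted and $|X_h|\le\alpha$, then*

$$\mathbb E\sum_{h=1}^H\mathrm{Var}(X_{h+1}\mid\mathcal F_h)\le\alpha^2+2\alpha\,\mathbb E\sum_{h=1}^H\big|X_h-\mathbb E[X_{h+1}\mid\mathcal F_h]\big|.$$

*Proof.* The conditional variance is the sum of $\mathbb E[X_{h+1}^2-X_h^2\mid\mathcal F_h]$ and $X_h^2-\mathbb E[X_{h+1}\mid\mathcal F_h]^2$. The first terms telescope in expectation. Factor the second as a difference of squares. ∎

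**Lemma 4.** *Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. With probability at least $1-\delta'$, every $m$ satisfies $\sum_{k\le m}\mu_k\le2\sum_{k\le m}X_k+2\log(1/\delta')$.*

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le m}(\mu_k/2-X_k)$ is a supermartingale. Apply Ville's inequality. ∎

Given nonnegative weights on the arcs between distinct states, the Laplacian $\mathcal L$ has the negated weights off the diagonal and zero row sums.

**Lemma 5** (Matrix-forest theorem; [2, Theorem 3′]). *For $\kappa\ge0$, give each spanning forest with arcs directed toward its roots the weight $\prod_e\kappa\,\mathrm{weight}(e)$. Then $(I+\kappa\mathcal L)^{-1}(u,v)$ is the fraction of the total weight carried by forests in which $u$ belongs to a tree rooted at $v$.*

A forest has fewer than $S$ arcs. So if each arc weight changes by a factor within $e^{\pm1/S}$, then each entry of this matrix changes by a factor within $e^{\pm2}$. The same holds for the ratio of an entry to a diagonal entry.

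## B Missing Algorithms

### B.1 The Cover Algorithm

$\mathtt{Cover}(m)$ repeats the following $m$ times.

1. Play a policy in $\arg\max_{\pi\in\Pi}\widehat{\mathbb E}_\pi F$ for a whole episode.
2. Append $s_{h+1}$ to $\mathcal D(s_h,a_h)$ for each $h<\tau$.
3. Update $N$ and $\widehat P$.

### B.2 The Probe Algorithm

Known triples and the use of two stationary policies are taken from [18]. Only transitions made inside probes are counted here, and these counts are never reset.

A triple $(u,b,y)$ becomes *known* at its $n_0$-th occurrence. If this happens on the $m$-th visit to $(u,b)$, its estimate is fixed at $\widetilde p(u,b,y)=n_0/m$. A probe is *flagged* if it traverses a triple that was unknown when the probe began.

Let $\ell=\max\{1,p_0t\}$. For a stationary deterministic policy $\varphi$, let $\widetilde{\mathcal L}^\varphi$ be the Laplacian with weights $\widetilde p(u,\varphi(u),y)$ on known triples and zero elsewhere. Put $\widetilde G^\varphi=\ell(I+(\ell-1)\widetilde{\mathcal L}^\varphi)^{-1}$. Then $\mathtt{Probe}(s,t)$ does the following.

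1. Draw $(u,b)$ uniformly from $\mathcal S\times\mathcal A$.
2. Choose $\varphi_1$ to maximize $\widetilde G^\varphi(s,u)/\widetilde G^\varphi(u,u)$. Choose $\varphi_2$ to maximize $\widetilde G^\varphi(u,u)$ subject to $\varphi(u)=b$.
3. Follow $\varphi_1$ until the state is $u$, and $\varphi_2$ from then on. Stop after $t$ steps in total.

## C Notations and Parameters

For a large universal constant $C_0$, set

$$p_0=\frac{e^{-8}}{8SA},\qquad\Lambda=\frac{2000}{p_0},\qquad\beta=C_0S\iota,\qquad n_0=\lceil C_0S^2\iota\rceil,$$

$$B=\lceil C_0\iota/p_0\rceil,\qquad Q=B(S^2+S^2An_0)=O(S^5A^2\iota^2).$$

For a larger universal constant $C_1$, a phase with parameter $n$ uses

$$\epsilon=\frac{C_0Q}{n},\qquad\eta=C_1\Big(\sqrt{\frac{SA(\Gamma+\iota)\iota}{n}}+\frac{SQ}{n}\Big).$$

The letter $C$ denotes universal constants independent of $C_0$ and $C_1$. Constants in $O(\cdot)$ may depend on $C_0$, and on $C_1$ once it is fixed in Lemma 11.

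Let $U_t(s,a)\ge1$ be the largest expected number of visits to $(s,a)$ in $t$ steps from $s$. By conditioning on the first visit to $s$, it also bounds this expectation from any other state.

Along a trajectory, write $N_h=N(s_h,a_h)$ and

$$\Delta_h=V_h^*(s_h)-r(s_h,a_h)-P_{s_h,a_h}V_{h+1}^*\ge0.$$

For a deterministic Markov policy $\pi$, telescoping gives

$$\mathbb E_\pi\sum_h\Delta_h=J^*-J(\pi),\qquad\mathbb E_\pi\Big[\sum_{i\ge h}\Delta_i\,\Big|\,\mathcal F_h\Big]\le2.\tag{3}$$

## D Regret Analysis

The proof has four steps.

1. **Concentration.** We construct a good event with no union bound over $H$ (D.1).
2. **Uncertainty.** We show that $\mathtt{Cover}$ makes $F$ small for all surviving policies (D.2).
3. **The sweep.** We bound its length and the probability of arriving before an opening time (D.3).
4. **Elimination.** We show that the survivors of a phase are $O(\eta)$-optimal (D.4).

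All statements concern the first $K$ episodes.

### D.1 Concentration

**Lemma 6** (Initial samples). *With probability at least $1-\delta/2$, whenever a stage $j$ opens a state $s$, every action $a$ satisfies $\max\{1,|\mathcal D(s,a)|\}\ge U_{H-h_j+1}(s,a)/\Lambda$.*

The proof is in Appendix F.

**Lemma 7.** *With probability at least $1-\delta$, the following hold.*

*(a) In each phase, $N(s,a)$ takes at most $C\iota$ values for each open $s$ and each $a$.*

*(b) At all times, for open $s$ and all $a,h$, with $N=N(s,a)$,*

$$\mathsf H^2(\widehat P_{s,a},P_{s,a})\le\frac\beta N,\qquad|(\widehat P_{s,a}-P_{s,a})V^*_{h+1}|=O\Big(\sqrt{\frac{(\Gamma+\iota)\sigma_h^2(s,a)}N}+\frac\beta N\Big).$$

*(c) The conclusion of Lemma 4 holds, with $\log(1/\delta')=C\iota$, for the realized values of $F$ in each call of $\mathtt{Cover}$. It also holds for the indicators that a probe occurs, over the line 2(c) episodes of each phase.*

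*Proof.* Let $\delta'=e^{-C\iota}$. Fix a stage $j$ and a pair $(s,a)$, and condition on the history before line 2(c). This fixes $U=U_{H-h_j+1}(s,a)$.

Consider the successors of $(s,a)$ in this stage's probes from $s$. If the stage opens $s$, follow them by the successors appended later in the phase. Inclusion of a transition is decided before its outcome is seen. The sequence is therefore an initial segment of an i.i.d. sequence with law $P_{s,a}$.

Each episode adds at most $U$ entries in expectation. Indeed, a probe has $H-h_j+1$ steps, and later entries come from steps $h\ge h_j$. By Markov's inequality, the length is at most $KU/\delta'$ except with probability $\delta'$. If $s$ is opened, then on the event of Lemma 6,

$$U/(2\Lambda)\le N(s,a)\le KU/\delta'.$$

This interval contains at most $C\iota$ powers of two, which gives (a).

The interval was fixed before the samples were drawn. At each of its powers of two, apply Bernstein's inequality to each coordinate indicator and to each distinct vector $W_h$ of Lemma 1.

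For a coordinate with true probability $p$, we get $|\widehat p-p|\le C\sqrt{p\iota/N}+C\iota/N$. Hence

$$(\sqrt{\widehat p}-\sqrt p)^2\le\min\{|\widehat p-p|,(\widehat p-p)^2/p\}\le C\iota/N.$$

Summing over coordinates proves the first bound in (b). For the vectors $W_h$, we get

$$|(\widehat P_{s,a}-P_{s,a})W_{h+1}|\le C\sqrt{(\Gamma+\iota)\mathbb V(P_{s,a},W_{h+1})/N}+C(\Gamma+\iota)/N.$$

Here $\mathbb V(P_{s,a},W_{h+1})\le2\sigma_h^2(s,a)$ and $\Gamma\le S$. Apply (2) to the centered version of $V^*_{h+1}-W_{h+1}$ and add the two estimates. This proves the second bound in (b). Both bounds are trivial for an empty list.

There are at most $K$ stages and $K$ calls of $\mathtt{Cover}$. A union bound over these and the pairs, including the events in (c), completes the proof. ∎

We work on this event for the rest of Appendix D.

### D.2 Bound of the Uncertainty

Let $\rho_0$ be the first $h<\tau$ with $\sum_{i\le h}\beta/N_i>1$, or $\tau$ if there is none. Then

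$$\mathbb I[\rho_0<\tau]\le F,\qquad\sum_{h<\rho_0}\beta/N_h\le F.\tag{4}$$

Write $\omega=\max_{\pi\in\Pi}\mathbb E_\pi F$, evaluated with the current data.

**Lemma 8.** *For every $\pi\in\Pi$, the quantities $\mathbb E_\pi F$ and $\widehat{\mathbb E}_\pi F$ are within a factor $16$ of each other. Every $\mathcal F_\tau$-measurable $Y\in[0,1]$ satisfies*

$$\widehat{\mathbb E}_\pi Y\le2\mathbb E_\pi Y+14\omega,\qquad\mathbb E_\pi Y\le2\widehat{\mathbb E}_\pi Y+224\omega.$$

*Proof.* Let $\bar Y$ equal $Y$ on $\{\rho_0=\tau\}$ and $1$ otherwise. It is $\mathcal F_{\rho_0}$-measurable, and $Y\le\bar Y\le Y+F$. Lemma 2, Lemma 7(b) and (4) give

$$\widehat{\mathbb E}_\pi Y\le2\mathbb E_\pi Y+14\mathbb E_\pi F.$$

The same inequality holds with the two kernels exchanged. Taking $Y=F$ gives the factor $16$, and the other claims follow. ∎

**Lemma 9.** *After $\mathtt{Cover}(m)$, we have $\omega\le C\beta SA\iota/m$.*

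*Proof.* Let $F_k$ and $\pi_k$ be the uncertainty function and the policy in episode $k$ of the call. The opening times are fixed during the call, so $F_k$ is pointwise nonincreasing in $k$. By Lemma 8,

$$\omega\le\max_{\pi\in\Pi}\mathbb E_\pi F_k\le16\widehat{\mathbb E}_{\pi_k}F_k\le256\,\mathbb E_{\pi_k}F_k.$$

By Lemma 7(c), it suffices to bound the sum of the realized $F_k$ by $C\beta SA\iota$.

At most $CSA\iota$ episodes change some count $N(s,a)$, and each contributes at most one. Over the other episodes, a pair is visited before $\tau$ fewer than $2N$ times while its count equals $N$. Each pair thus contributes at most $2\beta$ for each of its at most $C\iota$ counts. ∎

### D.3 Analysis of the Sweep

**Lemma 10.** *A phase has at most $Q$ probes and at most $3n$ episodes. When it reaches line 3, every $\pi\in\Pi$ satisfies $\mathbb P_\pi[\tau\le H]\le3(S+1)\epsilon$.*

*Proof.* **Number of probes.** During stage $j$, all finite opening times are at most $h_{j-1}$. So if $h_{j-1}\le\tau\le H$, the state $s_\tau$ is not yet open. Each execution of line 2(d) therefore opens a new state. There are at most $S+1$ stages, and at most $S$ of them contain probes.

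A flagged probe raises the count of an unknown triple. Hence the entire run has at most $S^2An_0$ flagged probes. In a stage, split the probes from each state into runs, ending a run at each flag. Every run has at most $B$ probes. A stage with $f$ flags thus has at most $B(S+f)$ probes, and the phase has at most $Q$.

**Length.** After line 2(a), Lemma 9 gives $\omega\le CC_0S^3A\iota^2/n\le\epsilon/224$. By Lemma 8, each episode of line 2(c) contains a probe with probability at least $(\epsilon-14\omega)/2\ge\epsilon/4$. If the phase has $m$ such episodes, Lemma 7(c) gives $m\epsilon/4\le2Q+C\iota$. Hence $m\le n$. Lines 2(a) and 3 use at most $2n$ more episodes.

**Early arrivals.** Opening times assigned in stage $j$ or later are at least $h_j$. The event $\{h_{j-1}\le\tau<h_j\}$ is therefore the same under the final opening times as at line 2(b) of stage $j$. By minimality of $h_j$, its empirical probability at that moment is below $\epsilon$ for every $\pi\in\Pi$. By Lemma 8, its true probability is at most $3\epsilon$. These events, at most $S+1$ in number, cover $\{\tau\le H\}$. ∎

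### D.4 Policy Elimination

Fix a deterministic Markov policy $\pi^*$ that is greedy for $V^*$ at every state and step.

**Lemma 11.** *If $\pi^*\in\Pi$ at the start of a phase, then $\pi^*$ survives line 4, and every survivor satisfies $J^*-J(\pi)=O(\eta)$.*

*Proof.* Fix $\pi\in\Pi$, and define

$$e_h=(\widehat P_{s_h,a_h}-P_{s_h,a_h})V^*_{h+1},\qquad Y=\min\Big\{1,\ \mathbb I[\tau\le H]+\sum_{h<\tau}\Big(|e_h|+\frac\beta{N_h}\Big)\Big\}.$$

**Bound of $Y$.** Lemma 7(b), Cauchy–Schwarz, Lemma 1 and (4) give

$$\mathbb E_\pi\sum_{h<\rho_0}|e_h|=O\big(\sqrt{(\Gamma+\iota)\omega/\beta}+\omega\big).$$

By (4) again,

$$\mathbb E_\pi Y\le\mathbb P_\pi[\tau\le H]+2\omega+\mathbb E_\pi\sum_{h<\rho_0}|e_h|.$$

Insert the bounds of Lemmas 9 and 10, and transfer to $\widehat P$ with Lemma 8. For $C_1$ large enough, we obtain $3\widehat{\mathbb E}_\pi Y\le\eta$ and $\omega\le\eta$.

**Empirical values.** Let $\rho$ be the first $h<\tau$ with $\sum_{i\le h}(|e_i|+\beta/N_i)>1$, or $\tau$ if there is none. Both $\mathbb I[\rho\le H]$ and $\sum_{h<\rho}|e_h|$ are at most $Y$. Put

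$$Z=\sum_{h<\rho}r(s_h,a_h)+V^*_\rho(s_\rho),\qquad\widehat\Delta(\pi)=\widehat{\mathbb E}_\pi\sum_{h<\rho}\Delta_h\ge0.$$

Before $\rho$ we have $N_h\ge\beta>1$, so the empirical rows are supported on observed successors. The path up to $s_\rho$ is thus feasible, and $|Z|\le1$ by (1). When $\rho=H+1$, the variable $Z$ is the return. Hence $|\widehat J(\pi)-\widehat{\mathbb E}_\pi Z|\le2\widehat{\mathbb E}_\pi Y$.

Telescoping gives $\widehat{\mathbb E}_\pi Z=J^*-\widehat\Delta(\pi)+\widehat{\mathbb E}_\pi\sum_{h<\rho}e_h$. Therefore

$$|\widehat J(\pi)-J^*+\widehat\Delta(\pi)|\le\eta.$$

Since $\widehat\Delta(\pi^*)=0$, the policy $\pi^*$ survives, and every survivor has $\widehat\Delta(\pi)\le4\eta$.

**True values.** Let $Y'=\min\{1,\mathbb I[\tau\le H]+\sum_{h<\tau}\Delta_h\}$. A survivor satisfies

$$\widehat{\mathbb E}_\pi Y'\le\widehat\Delta(\pi)+\widehat{\mathbb P}_\pi[\rho\le H]\le5\eta.$$

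Lemma 8 gives $\mathbb E_\pi Y'=O(\eta)$.

Put $\Sigma=\sum_{h\le H}\Delta_h$, so that $\min\{1,\Sigma\}\le Y'$. Split $\Sigma$ just before the first step at which its partial sum exceeds one. By (3),

$$J^*-J(\pi)\le\mathbb E_\pi\min\{1,\Sigma\}+2\mathbb P_\pi[\Sigma>1]\le3\mathbb E_\pi Y'=O(\eta).\qquad∎$$

### D.5 Putting All Together

*Proof of Theorem 3.* By induction, Lemma 11 applies to every completed phase. The first phase costs $O(S)$.

Consider a later phase with parameter $n$. Its predecessor was completed, so $n\le2K$. The phase has at most $3n$ episodes. Each follows a survivor of the previous phase unless a probe interrupts it. The possibility of a probe lowers the expected return by at most twice its probability. By Lemmas 7(c) and 10, these probabilities sum to $O(Q)$. The phase therefore costs

$$O\big(\sqrt{SA(\Gamma+\iota)\iota\,n}+SQ\big).$$

Sum over the $O(\iota)$ phases, whose parameters double, and use $SQ=O(S^6A^2\iota^2)$. ∎

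## E Bound of the Variation of Value Iteration

### E.1 Reduction to Nonnegative Running Rewards

Let $z_0=g$ and $z_{t+1}(s)=\min_a\{r(s,a)+P_{s,a}z_t\}$. By (1), $\|z_t\|\le1$ for $t\le H$. Put $\psi=H^{-1}\sum_{t<H}z_t$. Averaging the inequalities $z_{t+1}(s)\le r(s,a)+P_{s,a}z_t$ gives

$$r'(s,a):=r(s,a)+P_{s,a}\psi-\psi(s)+2/H\ge0.$$

The vectors $x'_t=(x_t-\psi+2t/H+2)/6$ lie in $[0,1]^{\mathcal S}$. They follow value iteration with running reward $r'/6$. Also,

$$\|x_{t+L}-x_t\|\le6\|x'_{t+L}-x'_t\|+2L/H.$$

It thus suffices to prove Theorem 2, with constant $2^{18}$, when $r\ge0$ and all $x_t\in[0,1]^{\mathcal S}$. We assume this in E.2 and E.3. In particular,

$$x_{t+1}(s)\ge P_{s,a}x_t\quad\text{for all }s,a\text{ and }t<H.\tag{5}$$

### E.2 Tight Cycles

For $0\le n\le H$, give each ordered pair of states the cost

$$c_n(u,v)=\sum_{t=0}^{n-1}|x_{t+1}(u)-x_t(v)|.$$

A *cycle* is a cyclic sequence of distinct states, possibly of length one. It is *$n$-tight* if the costs of its arcs sum to at most $\Theta=2^{14}S^3$.

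**Lemma 12.** *Let $m\ge16S$ and $n\le\min\{3m,H\}$. Suppose that some policy, from some initial state, spends at least $m/(8S)$ of its first $m$ steps at $s$ in expectation. Then $s$ lies on an $n$-tight cycle.*

*Proof.* Let $f(u,v)=m^{-1}\sum_{i=1}^m\mathbb P[s_i=u,s_{i+1}=v]$. Call its first and second marginals $\nu$ and $\nu'$. They are within $1/m$ in total variation, and $\nu(s)\ge1/(8S)$. When $\nu(u)>0$, the row $\bar P_u=f(u,\cdot)/\nu(u)$ is a mixture of the rows $P_{u,a}$. So $x_{t+1}(u)\ge\bar P_ux_t$ by (5).

**A potential.** Define

$$\Psi_\nu(x)=\sum_{u,v}\nu(u)\nu(v)\min\{x(u),x(v)\}.$$

This is an occupancy-weighted form of the potential behind the total-deviation bound of [19]. Related potentials appear in consensus theory [7].

Draw $u'\sim\bar P_u$ and $v'\sim\bar P_v$ independently. By concavity,

$$\min\{x_{t+1}(u),x_{t+1}(v)\}-\mathbb E\min\{x_t(u'),x_t(v')\}\ge0.$$

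For $u=v$, the left side equals $x_{t+1}(u)-\bar P_ux_t+\frac12\mathbb E|x_t(u')-x_t(v')|$. By Jensen's inequality and the triangle inequality, this is at least $\frac12\mathbb E|x_{t+1}(u)-x_t(u')|$. Averaging over $(u,v)\sim\nu\otimes\nu$ yields

$$\Psi_\nu(x_{t+1})-\Psi_{\nu'}(x_t)\ge\frac12\sum_{u,v}\nu(u)f(u,v)\,|x_{t+1}(u)-x_t(v)|.$$

On $[0,1]^{\mathcal S}$ we have $0\le\Psi_\nu\le1$ and $|\Psi_\nu-\Psi_{\nu'}|\le2/m$. Summing over $t<n$ gives

$$\sum_{u,v}\nu(u)f(u,v)c_n(u,v)\le2(1+2n/m)\le14.\tag{6}$$

**Finding the cycle.** Decompose the flow $f$ into weighted cycles and simple paths, with the paths running from states where $\nu>\nu'$ to states where $\nu<\nu'$. The paths have total weight at most $1/m\le1/(16S)$. So the cycles through $s$ have total weight at least $1/(16S)$.

Discard every cycle that meets a state with $\nu(u)<1/(32S^2)$. This removes weight at most $1/(32S)$, and leaves weight at least $1/(32S)$ through $s$. By (6), the weighted sum of the costs of the remaining cycles is at most $14\cdot32S^2$. Some cycle through $s$ therefore costs at most $14\cdot32^2S^3\le\Theta$. ∎

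We now choose the period. The *lifetime* of a cycle is the largest $n\le H$ for which it is $n$-tight. Scan all cycles in decreasing order of lifetime, and keep each one that is disjoint from those already kept. Since cycles of length one are included, the kept cycles form a permutation of $\mathcal S$. Let $L$ be its order.

**Lemma 13.** *If $s$ lies on an $n$-tight cycle, then $\sum_{t=0}^{n-L}|x_{t+L}(s)-x_t(s)|\le4L\Theta$.*

*Proof.* Suppose a walk of length $j$ goes from $u$ to $v$ along an $n$-tight cycle and uses no arc twice. The triangle inequality along the walk gives

$$\sum_{t=0}^{n-j}|x_{t+j}(u)-x_t(v)|\le\Theta.\tag{7}$$

By the greedy choice, the given cycle shares a state $v$ with a kept cycle that is also $n$-tight. The length of the kept cycle divides $L$. Applying (7) to at most $L$ full turns of it gives

$$\sum_{t=0}^{n-L}|x_{t+L}(v)-x_t(v)|\le L\Theta.$$

Let $j<S$ be the distance from $s$ to $v$ along the given cycle. For $j\le t\le n-L$,

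$$|x_{t+L}(s)-x_t(s)|\le|x_{t+L}(s)-x_{t+L-j}(v)|+|x_{t+L-j}(v)-x_{t-j}(v)|+|x_{t-j}(v)-x_t(s)|.$$

The three terms sum over $t$ to at most $\Theta$, $L\Theta$ and $\Theta$. The indices $t<j$ add at most $S$. ∎

### E.3 Proof of Theorem 2

For $0\le t\le H-L$, let $d_t(s)=|x_{t+L}(s)-x_t(s)|$. The Bellman equation gives

$$d_t(s)\le\max_aP_{s,a}d_{t-1}\qquad(t\ge1).\tag{8}$$

In particular, $\|d_t\|$ is nonincreasing. Put $m_i=2^i\cdot16SL$, and put $b_i=m_i\|d_{m_i}\|$ for those $i$ with $m_i\le H-L$.

Fix $m=m_i$ with $2m\le H-L$. Start at a state maximizing $d_{2m}$. At step $k\in[m]$, take an action maximizing $P_{s_k,a}d_{2m-k}$. By (8),

$$\|d_{2m}\|\le\mathbb E\,d_{2m+1-k}(s_k)\qquad(k\in[m]).$$

Let $\mathcal S_i$ be the set of states at which this policy spends at least $m/(8S)$ steps in expectation. It spends at most $m/8$ steps outside $\mathcal S_i$. Summing over $k$ gives

$$m\|d_{2m}\|\le\Sigma_i+\frac m8\|d_m\|,\qquad\text{where }\Sigma_i=\sum_{s\in\mathcal S_i}\sum_{t=m+1}^{2m}d_t(s).$$

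That is, $b_{i+1}\le2\Sigma_i+b_i/4$.

For a state $s$, take the largest $i$ with $s\in\mathcal S_i$, if there is one. Lemma 12 puts $s$ on a $(2m_i+L)$-tight cycle. Lemma 13 then gives $\sum_{t\le2m_i}d_t(s)\le4L\Theta$. The windows $(m_i,2m_i]$ are disjoint, so $\sum_i\Sigma_i\le4SL\Theta$.

Summing the recursion now gives $\sum_ib_i\le\frac43(m_0+8SL\Theta)$. Finally,

$$\sum_{t=0}^{H-L}\|d_t\|\le m_0+\sum_ib_i\le11SL\Theta\le2^{18}S^4L.$$

Together with E.1, this proves the theorem. ∎

### E.4 Proof of Lemma 1

Return to the original rewards, and take $L$ from Theorem 2. Let $\Xi=2^{23}S^4$ and $\alpha\in(0,1]$.

**Construction.** Let $m=\lfloor H/L\rfloor$ and $y_i=x_{iL}$. Put $a_i=\|y_{i+1}-y_i\|$ for $0\le i<m$. Nonexpansiveness makes $\|x_{t+L}-x_t\|$ nonincreasing in $t$. Hence $(a_i)$ is nonincreasing, and Theorem 2 gives $\sum_ia_i\le2+2^{21}S^4\le\Xi/2$.

Partition $\{0,\dots,m-1\}$ into intervals according to the value of $\lfloor\alpha^{-1}\sum_{k<i}a_k\rfloor$. Let $\bar i$ be the last index in the interval containing $i$, and set $\bar m=m$. For $t=iL+u\le H$ with $0\le u<L$, define

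$$w_t=x_{\bar iL+u},\qquad W_h=w_{H+1-h}.$$

There are at most $\min\{H+1,L(2+\Xi/\alpha)\}$ distinct vectors $w_t$. Also, $\|w_t-x_t\|\le\|y_{\bar i}-y_i\|\le\alpha$.

We have $w_{t+1}=\mathcal Tw_t$ unless $t+1=(i+1)L$. In that case the error is $\|y_{\overline{i+1}}-y_{\bar i+1}\|$, and there are two possibilities.

- If $i$ and $i+1$ share an interval, the error equals $a_{\bar i}\le a_i$.
- Otherwise $\bar i=i$. The error is at most the sum of the $a_k$ over the next interval, and is zero if $i+1=m$.

Therefore

$$\sum_{h=1}^H\|W_h-\mathcal TW_{h+1}\|\le2\sum_ia_i\le\Xi.\tag{9}$$

**Variance of $V^*$.** The process $\sum_{i<h}r(s_i,a_i)+V_h^*(s_h)$ lies in $[-1,1]$ and has drift $-\Delta_h$. Lemma 3 and (3) bound its expected total variance by $5$.

**Variance of the residual.** Put $\Delta_h^W=W_h(s_h)-r(s_h,a_h)-P_{s_h,a_h}W_{h+1}$. Telescoping, together with $\|W_{H+1}-g\|\le\alpha$, gives $\mathbb E_\pi\sum_h\Delta^W_h\le3$. By (9), the negative parts of the $\Delta_h^W$ sum to at most $\Xi$. Thus $\mathbb E_\pi\sum_h|\Delta_h^W|\le3+2\Xi$.

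The process $(V_h^*-W_h)(s_h)$ is bounded by $\alpha$ and has drift $\Delta_h^W-\Delta_h$. By Lemma 3, its expected total variance is at most

$$\alpha^2+2\alpha(5+2\Xi)\le15\alpha\Xi.$$

Take $\alpha=1/(S\Xi)$. Then $\mathbb E_\pi\sum_h\sigma_h^2\le20$. The number of distinct vectors is at most $\min\{H+1,O(S^9\lambda(S))\}=e^{O(\Gamma+\log S)}$. ∎

## F Explicit Exploration

Call the estimates *accurate* if $\widetilde p(u,b,y)/P_{u,b}(y)\in[e^{-1/S},e^{1/S}]$ for every known triple.

**Lemma 14.** *Suppose the estimates are accurate when $\mathtt{Probe}(s,t)$ begins, and fix an action $a$. Let $X$ be the number of visits to $(s,a)$ in the probe. With conditional probability at least $p_0$, either the probe is flagged or $\max\{1,X\}\ge U_t(s,a)/\Lambda$.*

*Proof.* If $p_0t\le1$, then $U_t(s,a)\le t\le\Lambda$ and the claim is trivial. So let $\ell=p_0t>1$ and $\gamma=1-1/\ell$.

**An ideal process.** Replace every unknown transition by a *marked* self-loop. Replace the time limit by independent killing, with probability $1/\ell$ after each step. Couple the ideal and real probes until the first mark. The ideal probe lasts more than $t$ steps with probability at most $\ell/t=p_0$. It therefore suffices to show that, with probability at least $2p_0$, the ideal probe has a mark or visits $(s,a)$ at least $U_t(s,a)/\Lambda$ times.

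Let $G^\varphi$ be the matrix of expected visit counts of the ideal process under a stationary policy $\varphi$. It is given by the formula for $\widetilde G^\varphi$ with the true probabilities of the known triples. The probability of reaching $u$ from $s$ is $G^\varphi(s,u)/G^\varphi(u,u)$. Let $R(u)$ be its maximum over $\varphi$, and let $M(u,b)=\max_{\varphi(u)=b}G^\varphi(u,u)$. By the remark after Lemma 5, the policies $\varphi_1$ and $\varphi_2$ attain at least $e^{-4}R(u)$ and $e^{-4}M(u,b)$.

Let $q(u,b)$ be the total probability of the unknown successors of $(u,b)$. Start at $u$ and follow $\varphi$. Write $q=q(u,\varphi(u))$ and $G=G^\varphi(u,u)$. The expected number of marks at $u$ is $qG$. Given that there is one, it is $1+\gamma qG$. Hence

$$\tfrac12\min\{1,qG\}\le\mathbb P[\text{a mark at }u]=\frac{qG}{1+\gamma qG}\le\min\{1,qG\}.\tag{10}$$

**A benchmark.** Let $G^*$ be the largest expected $\gamma$-discounted number of visits to $(s,a)$ from $s$ in the true MDP. No other initial state gives more. A stationary policy $\varphi^*$ with $\varphi^*(s)=a$ attains it. Split $t$ steps into blocks of length $\lfloor\ell\rfloor$. Since $\gamma^{\ell-1}\ge1/e$,

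$$U_t(s,a)\le e\big\lceil t/\lfloor\ell\rfloor\big\rceil G^*\le9G^*/p_0.$$

Let $f$ be the probability that the ideal process has a mark when it follows $\varphi^*$ from $s$.

**Case $f\ge1/2$.** By (10) and a union bound,

$$f\le\sum_{u,b}R(u)\min\{1,q(u,b)M(u,b)\}.$$

By (10) again, the ideal probe with target $(u,b)$ has a mark with probability at least $e^{-8}/2$ times the corresponding summand. Averaging over targets gives probability at least $e^{-8}/(4SA)=2p_0$.

**Case $f<1/2$.** Splitting at the first unknown transition gives $G^*\le G^{\varphi^*}(s,s)+fG^*$. So $M(s,a)\ge G^*/2$. With probability $1/(SA)$ the target is $(s,a)$. The number of ideal visits is then geometric on $\{1,2,\dots\}$, with mean at least $e^{-4}G^*/2$. Such a variable is at least half its mean with probability at least $1/2$. Finally, $e^{-4}G^*/4\ge U_t(s,a)/\Lambda$ and $1/(2SA)\ge2p_0$. ∎

*Proof of Lemma 6.* Consider i.i.d. trials with success probability $p$. By the multiplicative Chernoff bound, the $n_0$-th success occurs at a time within a factor $e^{\pm1/S}$ of $n_0/p$, except with probability $2e^{-n_0/(CS^2)}$. A union bound over triples makes all estimates accurate with probability at least $1-\delta/4$.

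Fix an action $a$ and a probe from a state $s$. Consider this probe and the next $B-1$ probes from $s$ in the same stage. By Lemma 14, the probability that all of them start with accurate estimates, are unflagged, and miss the required count for $a$ is at most $(1-p_0)^B\le e^{-C_0\iota}$. A union bound over the actions and the at most $K$ choices of first probe finishes the proof. ∎

## G Proof of the Lower Bound

Throughout, $S$ is large, $A\ge8$ and $K\ge S^2A$.

**Lemma 15.** *Let $p_1,\dots,p_d$ be distinct odd primes with $\sum_jp_j\le S/2$ and $M=\prod_jp_j<H$. Put $\kappa=\sum_j1/(p_j-1)$, and let*

$$0<D\le\min\{S,\ d\log(1+1/(5\kappa))\}.$$

*In each of the two reward classes of Theorem 4, every algorithm has expected regret $\Omega(\sqrt{SAKD})$ on some instance.*

*Proof.* Put

$$m=\lfloor S/4\rfloor,\qquad n=\Big\lceil\frac{3K}{m(A-1)}\Big\rceil,\qquad\zeta=\sqrt{D/n}.$$

Then $\zeta\le1$ and $n=O(K/(SA))$.

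**Cycles.** Create states $(j,x)$ for $j\in[d]$ and $x\in\mathbb Z_{p_j}$. Every action moves $(j,x)$ to $(j,x+1)$. Let $\mu(j,x)=1/(dp_j)$, and let $\chi_t(j,x)$ be the Legendre symbol of $x+t$ modulo $p_j$.

The Legendre symbol modulo $p$ sums to zero. Its autocorrelation is $p-1$ at shift zero and $-1$ at every other shift. With inner products taken in $L^2(\mu)$, this gives

$$\mu\chi_t=0,\qquad\langle\chi_t,\chi_{t'}\rangle=\frac1d\sum_{j=1}^d\Big(\mathbb I[t\equiv t'\bmod p_j]-\frac1{p_j}\Big).\tag{11}$$

**Contexts and arms.** The initial state moves uniformly to one of $m$ context states. In a context, one action stays in place, and the other $A-1$ actions are *arms*. Independently for each context $i$, draw a uniform special arm $a_i$ and a uniform $z_i\in\{1,\dots,M-1\}$ coprime to $M$. The special arm leads to the cycles with law $(1+\zeta\chi_{z_i})\mu$. Every other arm leads to them with law $\mu$. Unused states are absorbing.

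**Rewards.** We use either of the following.

- *Terminal:* $r=0$, with $g=(1+\chi_0)/2$ on the cycles and $g=1/2$ elsewhere.
- *Signed:* $g=0$, with $r=(\chi_1-\chi_0)/2$ on the cycles and $r=0$ elsewhere.

Both satisfy (1), since the signed rewards telescope. Pulling an ordinary arm, or never pulling, gives a baseline expected return of $1/2$ in the first case and $0$ in the second.

By waiting, the agent can leave any number $t\in\{0,\dots,H-2\}$ of steps after its pull. The special arm then exceeds the baseline by $\frac\zeta2\langle\chi_{z_i},\chi_t\rangle$ in the first case, and by $\frac\zeta2\langle\chi_{z_i},\chi_t-\chi_0\rangle$ in the second. By (11), both are at least $\zeta/3$ when $t=z_i$.

Let $K_i$ count the episodes in context $i$, and let $N_{i,a}$ count the pulls of its arm $a$. Averaging over the random instance,

$$\mathbb E\,\mathrm{Regret}(K)\ge\frac\zeta3\sum_{i=1}^m\mathbb E[K_i-N_{i,a_i}].\tag{12}$$

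**Testing one arm.** Compare $\mu^{\otimes n}$ with the law of $n$ outcomes of a special arm, averaged over its shift. Let $z,z'$ be independent shifts. By the Chinese remainder theorem, their residues modulo the $p_j$ are independent and uniform among the nonzero residues. By (11), one plus the chi-square divergence equals

$$\mathbb E\big(1+\zeta^2\langle\chi_z,\chi_{z'}\rangle\big)^n\le\mathbb E\exp\Big(\frac Dd\sum_j\mathbb I[z\equiv z'\bmod p_j]\Big)=\prod_j\Big(1+\frac{e^{D/d}-1}{p_j-1}\Big)\le e^{1/5}.$$

The total variation distance is thus at most $\frac12\sqrt{e^{1/5}-1}<\frac14$.

**Counting pulls.** Fix $i$. Let $\mathbb P_0$ be the law of the interaction when context $i$ has no special arm and the other contexts are drawn as above. Generate the outcomes of each arm in advance. The event $\{N_{i,a}\ge n\}$ is determined by the first $n$ outcomes of arm $(i,a)$ and by independent randomness. That randomness has the same law under $\mathbb P_0$ and given $a_i=a$. Markov's inequality therefore gives

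$$\mathbb P[N_{i,a_i}\ge n]\le\frac14+\frac1{A-1}\sum_a\mathbb P_0[N_{i,a}\ge n]\le\frac14+\frac{K}{m(A-1)n}\le\frac7{12}.$$

By Chebyshev's inequality, $\mathbb P[K_i<3K/(4m)]\le16m/K\le1/8$. Also, $n-1<3K/(7m)$. So with probability at least $7/24$, we have $K_i-N_{i,a_i}\ge9K/(28m)$.

By (12), the average regret is at least $\zeta K/32=\Omega(\sqrt{SAKD})$. Some instance has at least the average regret. ∎

*Proof of Theorem 4.* Let $y=\lfloor c_1\Gamma\rfloor$ for a small universal constant $c_1$, and take all primes in $(y,2y]$. By the prime number theorem, their number $d$ is of order $y/\log y$. If $c_1$ is small enough and $\Gamma_0$ is large enough, then

$$\log M\le Cy<\log H,\qquad\sum_jp_j\le Cy^2/\log y\le S/2,\qquad\kappa\le1.$$

The middle bound uses $y\le c_1\sqrt{S\log S}$. Lemma 15 applies with $D=d\log(6/5)=\Omega(\Gamma/\log\Gamma)$, which proves the first claim.

If $\log H\le S^{1/3}$, then $\Gamma=\log H$. Take $d=\lfloor\Gamma/(3\log\Gamma)\rfloor$ primes in $(\Gamma^2,2\Gamma^2]$. For large $\Gamma$,

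$$\log M\le d\log(2\Gamma^2)<\Gamma,\qquad\sum_jp_j\le2d\Gamma^2\le S/2,\qquad\kappa\le1/(5\Gamma).$$

Lemma 15 now applies with $D=d\log\Gamma\ge\frac14\log H$, which proves the second claim. ∎
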